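# The Error Exponent of Fixed-Length Lossy Source Coding with Sublinear Look-Ahead

Claude

*Autonomous unpublished manuscript*

**Abstract**—A code attaining Marton's error exponent may inspect all $n$ source letters before it fixes the first reproduction letter. We ask whether this is necessary. For a discrete memoryless source with finite alphabets, and a finite distortion measure with a zero in every row, we determine the least rate that achieves a given exponent when the look-ahead tends to infinity but is $o(n)$. It is obtained from Jitsumatsu's parametric formula for the inverse of Marton's exponent by replacing one function of two variables with its least separately concave majorant. The new exponent lies between those of Blahut and Marton, and can differ from both even under Hamming distortion. If no rate distortion curve of the distortion measure contains a sloping line segment, as in Ahlswede's counterexample, the new exponent is continuous at all positive rates below the maximal rate. Crossing a jump of Marton's exponent then requires look-ahead linear in $n$. Multiplying both rate and distortion by $3/2$ always makes up for the missing look-ahead, and this constant is optimal. At equal distortion the ratio of the rates is unbounded, and we find its worst-case order.

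## I. Introduction

Of two binary sources under Hamming distortion, the one closer to uniform is harder to compress at every distortion level. As we shall see, this lets a binary source attain Marton's optimal error exponent [1] with a code that looks only $o(n)$ letters ahead. Since short blocks suffice to approach the rate distortion function of any memoryless source, it is tempting to believe that look-ahead never matters for the exponent. We show that it does.

Ahlswede [2] found that Marton's exponent can jump as a function of the rate. Jitsumatsu [3] expressed its inverse as a supremum over a slope $\nu$ of an infimum over a multiplier $\mu$, and Ye et al. [4] accelerated the resulting computation. It is noted in [3] that the two operations do not commute. The opposite order corresponds to Blahut's exponent [5], the convex envelope of Marton's [6]. Our question comes from the position of $\nu$ in this formula. An encoder that has read the whole block can select the slope that suits its type. An encoder with short look-ahead must trade rate against distortion before it knows which slope will be right.

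Causal source codes were introduced by Neuhoff and Gilbert [7]. The closest result on exponents is due to Merhav and Kontoyiannis [8], who treated codes with zero delay and finite memory. Limited look-ahead under average distortion was studied in [9]. Kochman and Wornell [10] showed that short quantizers need not sacrifice second-order performance. To our knowledge, the exponent for growing look-ahead and unrestricted memory has not been considered.

Our main result is an exact formula for the inverse of this exponent (Theorem 1). We use it to show that the jumps disappear under a strict convexity condition (Theorem 2), that a gap occurs for Hamming distortion on large alphabets (Theorem 3), and how large the gap can be (Theorem 4).

The formula involves a separately concave envelope. The link between such envelopes and martingales is due to Aumann and Hart [11], and an envelope of this kind describes interactive source coding [12]. Our encoder is in the spirit of Blackwell's approachability strategies [13].

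## II. The Error Exponent with Limited Look-Ahead

Let $\mathcal X$ and $\mathcal Y$ be finite alphabets, and let $P\in\mathcal P(\mathcal X)$ have full support. Throughout, $d(x,y)\in[0,\infty)$, $\min_y d(x,y)=0$ for every $x$, and $\Delta>0$. Logarithms are natural unless a base is shown. Write $R(\Delta|q)$ for the rate distortion function, and put
$$L=\log|\mathcal X|,\qquad d_{\max}=\max_{x,y} d(x,y),\qquad R_{\max}=\max_qR(\Delta|q),\qquad D_{\max}=\max_qD(q\|P).$$

**Definition 1.** A code of length $n$ with *look-ahead* $\ell$ is a map $f=(f_1,\dots,f_n):\mathcal X^n\to\mathcal Y^n$ in which $f_i$ depends only on the first $\min\{i+\ell,n\}$ source letters. Its size is $\|f\|=|f(\mathcal X^n)|$. Its error probability is
$$P^n\Big\{\sum_i d(X_i,f_i(X^n))>n\Delta\Big\}.$$
Let $M(n,\ell,E)$ be the least size of such a code with error probability at most $e^{-nE}$.

The memory of the code is unlimited, and the rate may be spent unevenly over the block. For $\ell=n-1$ we recover ordinary fixed-length codes.

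For $\nu\ge0$, define
$$
F(\nu,q)=\min_{q_{Y|X}}\{I(q,q_{Y|X})+\nu\,\mathrm E[d(X,Y)]\}
=\min_{p_Y}\Big\{-\sum_xq(x)\log\sum_yp_Y(y)e^{-\nu d(x,y)}\Big\}.\tag{1}
$$
We write $F'$ for the right derivative in $\nu$.

**Property 1.**

a) $F$ is continuous, concave in $q$, and concave and non-decreasing in $\nu$. Moreover, $0\le F\le\min\{L,\nu d_{\max}\}$.

b) $R(\delta|q)=\sup_{\nu\ge0}\{F(\nu,q)-\nu\delta\}$ for $\delta\ge0$.

c) $F(\nu,q)\to R(0|q)$ uniformly in $q$ as $\nu\to\infty$.

Eq. (1) and parts a) and b) are standard [14, Ch. 8]. For c), an optimal channel in (1) has distortion at most $L/\nu$, so $\epsilon=\Pr\{d(X,Y)>0\}=O(1/\nu)$. On this event, replace $Y$ by a letter of zero distortion. This adds at most $h(\epsilon)+\epsilon L$ to the mutual information, where $h$ is the binary entropy.

The inverse of Marton's exponent $E_{\rm M}$ is the rate-reliability-distortion function [15]
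$$R_{\rm M}(E|\Delta)=\max_{q:\,D(q\|P)\le E}R(\Delta|q).$$
Let $G^{(\mu,\nu)}=\max_q\{F(\nu,q)-\mu D(q\|P)\}$. By the minimax theorem, this is the function $G^{(\mu,\nu)}(P)$ of [3]. The formula of [3] can be written as
$$
R_{\rm M}(E|\Delta)=\sup_{\nu\ge0}\{g(E,\nu)-\nu\Delta\},\tag{2}
$$
$$
g(E,\nu):=\max_{q:\,D(q\|P)\le E}F(\nu,q)=\inf_{\mu\ge0}\{\mu E+G^{(\mu,\nu)}\}.\tag{3}
$$
The function $g$ is concave in $E$, but in general not in $\nu$. Reversing the two optimizations gives the inverse of Blahut's exponent,
$$
R_{\rm B}(E|\Delta)=\inf_{\mu\ge0}\sup_{\nu\ge0}\{\mu E-\nu\Delta+G^{(\mu,\nu)}\},
$$
which is the least concave majorant of $R_{\rm M}(\cdot|\Delta)$.

## III. Main Result

We reach the coding theorem in four steps. The longer proofs are deferred to Section VI.

### 1) The biconcave envelope

A function on $[0,\infty)^2$ is *biconcave* if it is concave in each variable when the other is fixed.

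**Definition 2.** Let $\hat g$ be the pointwise infimum of all biconcave functions that majorize $g$. Define the *sequential rate*
$$
R_{\rm S}(E|\Delta)=\sup_{\nu\ge0}\{\hat g(E,\nu)-\nu\Delta\}.\tag{4}
$$

**Property 2.**

a) $\hat g$ is biconcave and non-decreasing in each variable, and $0\le\hat g\le\min\{L,\nu d_{\max}\}$.

b) $R_{\rm S}$ is non-decreasing in $E$ and continuous for $E>0$.

c) $R_{\rm M}\le R_{\rm S}\le R_{\rm B}\le R_{\max}$. In particular, $R_{\rm S}=R_{\max}$ for $E\ge D_{\max}$.

*Proof:* An infimum of concave functions is concave, and a non-negative concave function on a half-line is non-decreasing. This gives a). Concavity also gives $\hat g(E',\nu)\le(E'/E)\hat g(E,\nu)$ for $E'\ge E>0$, and b) follows because $\hat g\le L$. For c), note that for every $\mu\ge0$ the affine function
$$(e,\nu)\mapsto\mu e+\nu\Delta+\sup_s\{G^{(\mu,s)}-s\Delta\}$$
majorizes $g$. ∎

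### 2) A code with bounded look-ahead

**Lemma 1.** If $E>0$ and $R>R_{\rm S}(E|\Delta)$, there is an $\ell$ such that $M(n,\ell,E)\le e^{nR}$ for all large $n$.

The encoder regards its remaining rate $r$ and distortion $\delta$ as the line $r+\nu\delta$. It spends them so that this line stays above a rescaled copy of $\hat g$.

### 3) Random slopes

For the converse, we replace the constant $\nu$ in (2) by a martingale.

**Definition 3.** A *plan* is a finite rooted tree in which every node $v$ carries a slope $\nu_v\ge0$. A node other than a leaf is of one of two kinds.

- A *source node* has one child, of the same slope. It carries a duration $h_v>0$ and a distribution $q_v\in\mathcal P(\mathcal X)$.
- A *chance node* has two children with slopes $a<b$, where $a\le\nu_v\le b$. They are selected with the probabilities that make the mean slope equal to $\nu_v$.

A $(t,e,\nu)$-plan has root slope $\nu$, and on every path from the root to a leaf its source nodes satisfy
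$$\sum h_v=t,\qquad \sum h_vD(q_v\|P)\le e.$$
Its *value* is the expectation of $\sum h_vF(\nu_v,q_v)$ along the random path.

The key observation is that two plans can be driven by one martingale. It is a finite analogue of embedding two martingales in the same Brownian motion.

**Lemma 2.** Given a $(t_1,e_1,\nu)$-plan $T_1$ and a $(t_2,e_2,\nu)$-plan $T_2$, there is a $(t_1+t_2,e_1+e_2,\nu)$-plan whose value is the sum of their values.

*Proof:* We use induction on the total number of nodes. If one plan is a single leaf, take the other. If one root is a source node, put that node first and apply the induction hypothesis to its subtree and the other plan.

Otherwise the root of $T_i$ has children with slopes $a_i\le\nu\le b_i$. Put $a=\max_i a_i$ and $b=\min_i b_i$. For $s\in[a,b]$, let $T_i(s)$ be $T_i$ with its root slope changed to $s$. This is a $(t_i,e_i,s)$-plan, and its value is affine in $s$.

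Let $s\in\{a,b\}$. Then one of $T_1(s)$ and $T_2(s)$ moves with probability one to a child of slope $s$, and may be replaced by the subtree at that child. By induction, there is a $(t_1+t_2,e_1+e_2,s)$-plan whose value is the sum of the values of $T_1(s)$ and $T_2(s)$. If $a=b$, we are done. Otherwise, join the plans for $a$ and $b$ by a chance node of slope $\nu$. Since the values are affine in $s$, the result has the required value. ∎

**Lemma 3.** The supremum $w(e,\nu)$ of the values of all $(1,e,\nu)$-plans satisfies $w\ge\hat g$.

*Proof:* Plans with a single source node show that $w\ge g$, and clearly $w\le L$. Joining two plans by a chance node shows that $w$ is concave in $\nu$. Multiplying the durations of two plans by $\lambda$ and $1-\lambda$ and applying Lemma 2 shows that $w$ is concave in $e$. ∎

### 4) The converse

**Lemma 4.** Let $E'<E$, and fix a $(1,E',\nu)$-plan of value $U$. There is a constant $C$ such that, uniformly in $\ell$,
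$$
\frac1n\log M(n,\ell,E)\ge U-\nu\Delta-C\frac{\ell}{n}-o(1).
$$

The four steps combine as follows.

**Theorem 1.** Let $E>0$. If $\ell_n\to\infty$ and $\ell_n/n\to0$, then
$$
\lim_{n\to\infty}\frac1n\log M(n,\ell_n,E)=R_{\rm S}(E|\Delta).
$$
Bounded look-ahead suffices at every rate above $R_{\rm S}(E|\Delta)$. For every $R<R_{\rm S}(E|\Delta)$, there is an $\alpha>0$ such that $M(n,\lfloor\alpha n\rfloor,E)>e^{nR}$ for all large $n$.

*Proof:* The upper bound is Lemma 1. Let $R<R_{\rm S}(E|\Delta)$. By Property 2 b) and Lemma 3, there are $E'<E$ and a $(1,E',\nu)$-plan with $U-\nu\Delta>R$. Apply Lemma 4 with $C\alpha<U-\nu\Delta-R$. ∎

The method of [3] for computing $R_{\rm M}$ needs only one more step to produce $R_{\rm S}$.

**[Method for computing $R_{\rm S}(E|\Delta)$]**

1. On grids $0=E_0<\dots<E_K$ and $0=\nu_0<\dots<\nu_J$, tabulate $a_{j,k}=g(E_k,\nu_j)$ from (3), using Arimoto's algorithm [16] as in [3].
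2. Find the least table $\hat a\ge a$ whose rows and columns are non-decreasing and concave. The entrywise minimum of feasible tables is feasible, so $\hat a$ solves the linear program that minimizes $\sum\hat a_{j,k}$.
3. Output $\max_j\{\hat a_{j,k}-\nu_j\Delta\}$ as the value at $E_k$.

Extend $a$ and $\hat a$ to functions $A$ and $\hat A$ by bilinear interpolation, constant in each variable beyond the last grid point.

**Lemma 5.** With $\eta=\sup(g-A)$, we have $\hat A\le\hat g\le\hat A+\eta$. This holds with any bounded non-negative function in place of $g$.

*Proof:* The restriction of $\hat g$ to the grid is feasible in Step 2. Being biconcave and non-decreasing, $\hat g$ majorizes its own interpolation. Conversely, $\hat A+\eta$ is biconcave and majorizes $g$. ∎

The error of Step 3 is therefore at most $\eta$. By Property 1 and the continuity of $g$, it tends to zero as the grids are refined with $E_K=D_{\max}$ and $\nu_J\to\infty$.

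**Remark 1.** If $g$ is concave in $\nu$, then $\hat g=g$ and nothing is lost. This is the case for a binary source under Hamming distortion, where the same $q$ attains the maximum in (3) for all $\nu$.

**Remark 2.** Theorem 1 does not give the optimal rate for a fixed finite $\ell$, or for $\ell=\alpha n$ with a fixed $\alpha\in(0,1)$.

## IV. Ahlswede's Counterexample

In Ahlswede's example, $\mathcal X=\mathcal Y$ consists of two classes. Distinct letters have distortion $1$ within the first class, $a$ within the second, and a large value $b$ across classes. For $b\ge\max\{1,a\}$ this is an *ultrametric*, that is, a metric with $d(x,z)\le\max\{d(x,y),d(y,z)\}$. We show that the jump in this example cannot survive sublinear look-ahead. The argument needs only the following condition on $d$.

**Condition (S).** For every $q$, the function $F(\cdot,q)$ is differentiable on $(0,\infty)$. Equivalently, no curve $R(\cdot|q)$ contains a line segment of negative slope.

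**Lemma 6.** Every ultrametric on $\mathcal X=\mathcal Y$ satisfies (S).

**Lemma 7.** Under (S), $\hat g(E,\cdot)$ is differentiable on $(0,\infty)$ for every $E\ge0$.

Lemma 7 is related to the regularity results for envelopes in [17]. Define
$$E_{\rm S}(R|\Delta)=\inf\{E\ge0:R_{\rm S}(E|\Delta)\ge R\}.$$

**Theorem 2.** Assume (S). Then $R_{\rm S}(\cdot|\Delta)$ takes no value in $(0,R_{\max})$ twice, and $E_{\rm S}(\cdot|\Delta)$ is continuous on $(0,R_{\max})$. If $R$ lies in this interval, $\ell_n\to\infty$ and $\ell_n/n\to0$, the least error probability of a code with size at most $e^{nR}$ and look-ahead $\ell_n$ is $e^{-nE_{\rm S}(R|\Delta)+o(n)}$.

*Proof:* Suppose that $R_{\rm S}(E|\Delta)=R_{\rm S}(E'|\Delta)=R>0$ with $E<E'$. By Property 2 a), the supremum in (4) at $E$ is attained at some $\nu_0>0$. Then
$$
R+\nu_0\Delta=\hat g(E,\nu_0)\le\hat g(E',\nu_0)\le R+\nu_0\Delta .
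$$
The function $\hat g(\cdot,\nu_0)$ is concave and non-decreasing, so it is constant on $[E,\infty)$.

Let $e\ge E$. We have $\hat g(e,\cdot)\ge\hat g(E,\cdot)$, with equality at $\nu_0$. A supporting line of the first function at $\nu_0$ therefore supports the second. By Lemma 7, this line must be $R+\nu\Delta$. Hence $R_{\rm S}(e|\Delta)=R$ for all $e\ge E$, and Property 2 c) gives $R=R_{\max}$. This proves the first claim.

A jump of $E_{\rm S}$ at $R$ would make $R_{\rm S}$ equal to $R$ on an interval, so $E_{\rm S}$ is continuous. Finally, $R_{\rm S}(E|\Delta)<R$ for $E<E_{\rm S}(R|\Delta)$, and by the first claim $R_{\rm S}(E|\Delta)>R$ for $E>E_{\rm S}(R|\Delta)$. The last claim now follows from Theorem 1. ∎

Suppose that (S) holds and $E_{\rm M}$ jumps from $E_1$ to $E_2$ at a rate $R_0\in(0,R_{\max})$. Since $E_{\rm S}\le E_{\rm M}$ and $E_{\rm S}$ is continuous,
$$
\lim_{R\downarrow R_0}E_{\rm S}(R|\Delta)\le E_1<E_2=\lim_{R\downarrow R_0}E_{\rm M}(R|\Delta).
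$$
Thus no part of the jump is available without linear look-ahead. In the instance evaluated numerically in [3], $R_0\approx1.566$ bits, $E_1\approx0.13$ and $E_2\approx0.9$.

## V. The Size of the Gap

Our examples extend Ahlswede's to several classes. Fix finitely many triples $(r_j,\delta_j,c_j)$, $j=0,\dots,J$, with $r_j\ge0$, $\delta_j>0$, $c_0=0$, and $c_j>0$ for $j\ge1$. For a large $N$, build a source as follows.

- $\mathcal X=\mathcal Y$ is the disjoint union of classes $\mathcal X_j$ of size $\lceil e^{Nr_j}\rceil$.
- Distinct letters have distortion $\delta_j$ within $\mathcal X_j$, and $\max_j\delta_j$ across classes.
- $P=\sum_j\pi_jQ_j$, where $Q_j$ is uniform on $\mathcal X_j$ and $\pi_j$ is proportional to $e^{-Nc_j}$.

With $\lambda$ ranging over probability vectors, put
$$
\gamma(e,\nu)=\max\Big\{\sum_j\lambda_j\min\{r_j,\nu\delta_j\}:\ \sum_j\lambda_jc_j\le e\Big\}.
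$$

**Lemma 8.** As $N\to\infty$, $g(Ne,N\nu)=N\gamma(e,\nu)+O(1)$ uniformly in $e,\nu\ge0$.

Rescaling and adding constants preserve biconcavity, so the same relation holds between $\hat g$ and the biconcave envelope $\hat\gamma$ of $\gamma$.

**Theorem 3.** There is a sequence of sources under Hamming distortion for which, at $E=4N$ and $\Delta=1/3$,
$$
R_{\rm M}=\tfrac{4}{3}N+O(1),\qquad R_{\rm S}=\tfrac{13}{9}N+O(1),\qquad R_{\rm B}=2N+O(1).
$$

*Proof:* Take $(r_j)=(1,2,3,5)$, $(c_j)=(0,3,6,8)$, and all $\delta_j=1$. The distortion is then Hamming, and $\gamma$ has the following values.

| | $\nu=0$ | $\nu=1$ | $\nu=2$ | $\nu=3$ | $\nu=5$ |
|---|---|---|---|---|---|
| $e=0$ | 0 | 1 | 1 | 1 | 1 |
| $e=3$ | 0 | 1 | 2 | **2** | 5/2 |
| $e=6$ | 0 | 1 | 2 | 3 | 4 |
| $e=8$ | 0 | 1 | 2 | 3 | 5 |

For each listed $\nu$, $\gamma$ is affine in $e$ between consecutive rows. Between consecutive columns it is convex in $\nu$, being a maximum of affine functions. It is constant in each variable beyond the grid. Hence Lemma 5 applies to $\gamma$ with $\eta=0$.

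Concavity of the row $e=3$ forces the bold entry up to $13/6$. After this single change, all rows and columns are concave and non-decreasing. At $e=4$ and the five listed slopes, $\gamma$ therefore equals $(0,1,2,7/3,3)$ and $\hat\gamma$ equals $(0,1,2,22/9,3)$. Subtracting $\nu/3$ and maximizing gives $4/3$ and $13/9$.

Since $\gamma(e,\nu)\le\min\{\nu,1+e/2\}$, we have $\sup_\nu\{\gamma(e,\nu)-\nu/3\}\le\frac23(1+e/2)$, with equality at $e=0$ and $e=8$. The least concave majorant thus equals $2$ at $e=4$. ∎

We now turn to bounds that hold for every source.

**Theorem 4.** Let $E>0$ and $R=R_{\rm M}(E|\Delta)$. If $R=0$, then $R_{\rm S}(E|\Delta)=0$. If $R>0$, the following hold.

a) $R_{\rm S}(E|\tfrac32\Delta)\le\tfrac32R$. For no $\kappa<3/2$ does $R_{\rm S}(E|\kappa\Delta)\le\kappa R$ hold in all instances.

b) $R_{\rm S}(E|\Delta)\le R\,(4+\log_2(L/R))$. There are instances with $L/R$ arbitrarily large and $R_{\rm S}(E|\Delta)\ge\frac1{33}R\log_2(L/R)$.

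The constant $3/2$ also occurs in fractional scheduling on two machines [18]. The rule used for b) adapts the threshold method for online knapsacks [19], and the matching example is a staircase construction of the kind used in [20].

*Proof of the upper bounds:* Call a piecewise constant path $(q_t)_{0<t\le1}$ *admissible* if $\int D(q_t\|P)\,dt\le E$. By concavity of $F$ in $q$ and convexity of the divergence, every admissible path satisfies
$$
\phi(s):=\int_0^1F(s,q_t)\,dt\le g(E,s)\le R+s\Delta\qquad(s\ge0).\tag{5}
$$

Suppose that a rule chooses $r_t$ and $\delta_t$ from the path up to time $t$, with $F(s,q_t)\le r_t+s\delta_t$ for all $s\ge0$. Suppose also that $\int r_t\,dt\le B_1$ and $\int\delta_t\,dt\le B_2$ on every admissible path. We claim that
$$
\hat g(E,\nu)\le B_1+\nu B_2.\tag{6}
$$
Run the rule along the random path of a $(1,E,\nu)$-plan, and let $\omega$ be the final leaf. During a source node $v$, $\delta_t$ is determined by $v$ and its ancestors, and $\mathrm E[\nu_\omega\mid v]=\nu_v$. So the value of the plan is at most $B_1+\mathrm E[\nu_\omega\int\delta_t\,dt]\le B_1+\nu B_2$. Lemma 3 gives (6).

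For a), fix $T>0$ and average the tangent lines of $F(\cdot,q_t)$ uniformly over $[0,T]$. This gives
$$
\delta_t=\frac{F(T,q_t)}T,\qquad r_t=F(T,q_t)-\frac2T\int_0^T\{F(T,q_t)-F(s,q_t)\}\,ds .
$$
By (5), $\int\delta_t\,dt\le\Delta+R/T$. Put $x=(\phi(T)-R)^+\le T\Delta$. Monotonicity and (5) give $\phi(T)-\phi(s)\ge(x-s\Delta)^+$ for $s\le T$. Hence
$$
\int r_t\,dt\le R+x-\frac{x^2}{T\Delta}\le R+\frac{T\Delta}4 .
$$
Taking $T=2R/\Delta$ in (6) proves the bound in a). If $R=0$, let $T\to0$.

For b), it suffices to treat $0<\nu\le L/\Delta$, because $\hat g\le L$. Put $m=\lceil\log_2(L/R)\rceil$ and $s_k=2^{-k}\nu$, so that $s_m\Delta\le R$. In phase $k$, the rule takes
$$\delta_t=F'(s_k,q_t),\qquad r_t=F(s_k,q_t)-s_k\delta_t\ge0.$$
It starts in phase $0$, and passes from phase $k<m$ to phase $k+1$ once it has spent rate $R$ in phase $k$. By (5), phase $m$ spends at most $2R$. Thus $\int r_t\,dt\le(m+2)R$.

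Let $p$ be the last phase reached. Since $F(s,q)/s$ is non-increasing in $s$, we have $\delta_t+r_t/s_k\le F(s_p,q_t)/s_p$ throughout each phase $k\le p$. Integrating and using (5),
$$
\int\delta_t\,dt\le\Delta+\frac R{s_p}-\sum_{k<p}\frac R{s_k}=\Delta+\frac R\nu .
$$
Now (6) yields $\hat g(E,\nu)-\nu\Delta\le(m+3)R$, which proves the bound in b). ∎

*Proof of sharpness:* Both examples use Lemma 8 with $E=N$ and $\Delta=1$.

For a), let $K\ge2$ and take the triples $(1,1,0)$, $(K^2,K,K)$ and $(K,K^2,K)$. At $e=1$ the last two classes have total mass at most $1/K$. Hence $\gamma(1,\nu)\le\min\{1,\nu\}+\max\{1,\nu\}=1+\nu$, and $R\le N+O(1)$.

On the other hand, $\gamma(K,1/K)\ge K$ and $\gamma(K,K)\ge K^2$. Concavity in $\nu$ gives $\hat\gamma(K,1)\ge2K^2/(K+1)$. Since $\gamma(0,1)=1$, concavity in $e$ gives
$$
\hat\gamma(1,1)\ge1-\frac1K+\frac{2K}{K+1}.
$$
The right side tends to $3$ as $K\to\infty$. A universally valid $\kappa$ must therefore satisfy $3-\kappa\le\kappa$.

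For b), let $m\ge2$ and put
$$u(e,\nu)=1+\nu+2\sqrt\nu\,(e-1),\qquad \nu_i=4^i,\qquad z_i=2^{-i-2},\qquad V=4^{m+1}.$$
Take the triple $(0,1,0)$ together with
$$
\big(u(2,\nu_i),\ u(2,\nu_i)/\nu_i,\ 2\big)\quad(1\le i\le m),\qquad
\big(V,\ 1-z_i^2,\ 1-z_i\big)\quad(0\le i<m).
$$
Each triple $(r,\delta,c)$ satisfies $\min\{r,\nu\delta\}\le u(c,\nu)$ for all $\nu$, for the following reasons.

- $u(0,\nu)=(1-\sqrt\nu)^2\ge0$.
- $u(2,\nu)=(1+\sqrt\nu)^2$ increases in $\nu$, while $u(2,\nu)/\nu$ decreases.
- $u(1-z,\nu)=(1-z\sqrt\nu)^2+\nu(1-z^2)$.

As $u$ is affine and non-decreasing in $e$, we get $\gamma(1,\nu)\le1+\nu$. Equality holds at $\nu=16$, by mixing class $i=2$ of the first family with class $i=0$ of the second. Therefore $R=N+O(1)$. Also $L=NV+O(1)$.

Let $\psi(e,\nu)=\hat\gamma(e,\nu)-\nu$, which is biconcave. Single classes show that
$$\psi(2,\nu_i)\ge2^{i+1}\quad(1\le i\le m),\qquad \psi(1-z_i,\nu)\ge-\nu z_i^2\quad(0\le i<m,\ \nu\le V).$$
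Put $\psi_i=\psi(1-z_i,\nu_i)$, so that $\psi_0\ge-1/16$. For $1\le i\le m$, write
$$
1-z_i=2p_i+(1-p_i)(1-z_{i-1}),\qquad \nu_i=p_i'V+(1-p_i')\nu_{i-1},
$$
where $p_i=z_i/(1+2z_i)$ and $0\le p_i'\le\nu_i/V$. Then $p_i2^{i+1}\ge2/5$ and $p_i'Vz_{i-1}^2\le1/4$. Concavity in $e$, followed by concavity in $\nu$, gives
$$
\psi_i\ge\tfrac25-\tfrac14+(1-p_i)(1-p_i')\psi_{i-1}.
$$
Since $\sum p_i\le1/4$ and $\sum p_i'\le1/3$, every product of the factors $(1-p_i)(1-p_i')$ is at least $5/12$. Thus
$$\psi(1,\nu_m)\ge\psi_m\ge\tfrac3{20}\cdot\tfrac5{12}\,m-\tfrac1{16}=\tfrac{m-1}{16}.$$
As $N\to\infty$, we obtain $\liminf R_{\rm S}/R\ge(m-1)/16$ and $\log_2(L/R)\to2m+2$. Any $m>65$ gives the claim. ∎

## VI. Proofs of Lemmas 1, 4, 6, 7 and 8

*Proof of Lemma 1:* We use the type covering lemma [14, Lemma 9.1]. For every $\eta>0$ and all large $\ell$, every type class $T_q\subset\mathcal X^\ell$ can be covered within any per-letter distortion $\delta\ge0$ by at most $e^{\ell(R(\delta|q)+\eta)}$ words.

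Choose $E'>E$ with $R':=R_{\rm S}(E'|\Delta)<R$. Put $W(t,e,\nu)=t\,\hat g(e/t,\nu)$ for $t>0$, and $W(0,e,\nu)=0$. For integers $t\ge1$ and $D(q\|P)\le e$, concavity of $\hat g$ in its first variable and $\hat g\ge g$ give
$$
W(t,e,\nu)\ge F(\nu,q)+W(t-1,\,e-D(q\|P),\,\nu).\tag{7}
$$

Cut the source into $k=\lfloor n/\ell\rfloor$ blocks of length $\ell$. Reproduce the remaining letters with zero distortion. The encoder maintains a state $(e_j,r_j,\delta_j)$, initially $(kE',kR',k\Delta)$, such that after $j$ blocks
$$
W(k-j,e_j,\nu)\le r_j+\nu\delta_j\qquad\text{for all }\nu\ge0.\tag{8}
$$
For $j=0$, this holds by (4).

Let block $j+1$ have type $q$. If $D(q\|P)>e_j$, the encoder gives up and outputs a fixed letter in this and all later blocks. Otherwise it sets $e_{j+1}=e_j-D(q\|P)$. By (7) and (8),
$$
F(\nu,q)\le r_j+\nu\delta_j-W(k-j-1,e_{j+1},\nu).
$$
The left side is concave in $\nu$, the right side is convex, and both are continuous on $[0,\infty)$. Hence some affine function $r+\nu\delta$ lies between them. Fix one such function for each state and type. Then $\delta\ge0$, and $R(\delta|q)\le r$ by Property 1 b). Reproduce the block with a covering of $T_q$ at distortion $\delta$, and set $r_{j+1}=r_j-r$ and $\delta_{j+1}=\delta_j-\delta$. This preserves (8). The look-ahead is less than $\ell$.

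Since $W\ge0$, (8) implies $r_j\ge0$ and $\delta_j\ge0$. The states depend only on the sequence of block types. There are at most $e^{n\xi}$ such sequences, where $\xi=|\mathcal X|\log(\ell+1)/\ell$. Therefore
$$\log\|f\|\le n(R'+\eta+\xi)+\ell L.$$
The distortion is at most $n\Delta$ unless the encoder gives up. That happens only if the block types satisfy $\sum_jD(q_j\|P)>kE'$, which has probability at most $e^{n\xi-\ell kE'}$. It remains to choose $\eta$ and $\ell$ with $R'+\eta+\xi<R$ and $E'-\xi>E$. ∎

*Proof of Lemma 4:* To a source node $v$ whose ancestors have total duration $\tau$, assign the positions
$$I_v=\{i:n\tau<i\le n(\tau+h_v)\}.$$
Each leaf $\omega$ defines a product distribution $Q_\omega$ on $\mathcal X^n$, with $X_i\sim q_v$ for $i\in I_v$ and $v$ on the path to $\omega$.

Let $f$ have look-ahead $\ell$ and error probability at most $e^{-nE}$, and put $Y^n=f(X^n)$. Fix $E''\in(E',E)$. Under $Q_\omega$, the variable $\log(Q_\omega/P^n)$ has mean at most $nE'+O(1)$ and variance $O(n)$. By Chebyshev's inequality,
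$$
Q_\omega(\text{error})\le Q_\omega\{\log(Q_\omega/P^n)>nE''\}+e^{n(E''-E)}=o(1),
$$
uniformly in $f$. Writing $\delta_{\omega,i}=\mathrm E_{Q_\omega}[d(X_i,Y_i)]$, we obtain
$$
\sum_i\delta_{\omega,i}\le n\Delta+o(n).\tag{9}
$$
The source letters are independent under $Q_\omega$. By (1),
$$
\log\|f\|\ge I(X^n;Y^n)\ge\sum_iI(X_i;Y_i)\ge\sum_v\sum_{i\in I_v}\{F(\nu_v,q_v)-\nu_v\delta_{\omega,i}\},
$$
where $v$ runs over the source nodes on the path to $\omega$. Combining this with $\nu_\omega$ times (9) gives
$$
\log\|f\|+n\nu_\omega\Delta+o(n)\ge n\sum_vh_vF(\nu_v,q_v)+\sum_v\sum_{i\in I_v}(\nu_\omega-\nu_v)\delta_{\omega,i}.\tag{10}
$$

Average (10) over the random leaf. The mean of $\nu_\omega$ is $\nu$, and the first term on the right has mean $nU$. If both $i$ and $i+\ell$ belong to $I_v$, the look-ahead constraint makes $\delta_{\omega,i}$ the same for all leaves below $v$. Since $\mathrm E[\nu_\omega\mid v]=\nu_v$, such terms of the last sum have mean zero. Each source node has at most $\ell$ other terms, each of absolute value at most $d_{\max}\max_v\nu_v$. The lemma follows, with $C$ equal to this bound times the number of source nodes. ∎

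*Proof of Lemma 6:* Let $S$ be the support of $q$. If $s\in S$ is nearest to a letter $y$, then
$$d(x,s)\le\max\{d(x,y),d(y,s)\}=d(x,y)\qquad(x\in S).$$
We may therefore restrict $p_Y$ in (1) to $S$. For $\nu>0$,
$$
e^{-\nu d(x,y)}=\int_0^\infty\nu e^{-\nu u}\,\mathbf 1\{d(x,y)\le u\}\,du .
$$
Each indicator matrix is that of an equivalence relation, so it is positive semidefinite. For small $u$ it is the identity. Thus $(e^{-\nu d(x,y)})_{x,y\in S}$ is nonsingular, and the last objective in (1) is strictly convex on $\mathcal P(S)$. Its minimizer is unique, so Danskin's theorem gives differentiability in $\nu$. ∎

*Proof of Lemma 7:* For $0<s<1/2$, let
$$
\theta(s)=\sup_{\nu,q}\big\{F(\nu,q)-\tfrac12F((1-s)\nu,q)-\tfrac12F((1+s)\nu,q)\big\}.
$$
We first show that $\theta(s)=o(s)$ as $s\to0$. By concavity, the expression in braces is at most $s/2$ times
$$
\nu\{F'((1-s)\nu,q)-F'((1+s)\nu,q)\}.\tag{11}
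$$
The quantity (11) is at most $\nu F'(\nu/2,q)\le4\{F(\nu/2,q)-F(\nu/4,q)\}$. By Property 1, this tends to zero uniformly in $q$ both as $\nu\to0$ and as $\nu\to\infty$.

When differentiable concave functions converge pointwise to a differentiable limit, their derivatives converge locally uniformly [21, Theorem 25.7]. Under (S), $F'$ is therefore jointly continuous for $\nu>0$. So on compact subintervals of $(0,\infty)$, (11) tends to zero with $s$, uniformly in $\nu$ and $q$. This proves $\theta(s)=o(s)$.

By the definitions of $g$ and $\theta$,
$$
g(e,\nu)\le\tfrac12\hat g(e,(1-s)\nu)+\tfrac12\hat g(e,(1+s)\nu)+\theta(s).
$$
The right side is biconcave, so it also majorizes $\hat g(e,\nu)$. Subtract $\hat g(e,\nu)$, divide by $s$, and let $s\to0$. This shows that the left derivative of $\hat g(e,\cdot)$ at $\nu>0$ does not exceed the right derivative. By concavity they are equal. ∎

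*Proof of Lemma 8:* Let $q$ have class masses $\lambda_j$. In (1), take $p_Y$ to be the average of the $Q_j$. For $x\in\mathcal X_j$, the inner sum at slope $N\nu$ is at least $\max\{|\mathcal X_j|^{-1},e^{-N\nu\delta_j}\}/(J+1)$. Hence
$$
F(N\nu,q)\le N\sum_j\lambda_j\min\{r_j,\nu\delta_j\}+O(1).\tag{12}
$$
Jensen's inequality in (1) gives $F(N\nu,Q_j)\ge-\log(|\mathcal X_j|^{-1}+e^{-N\nu\delta_j})$. By concavity in $q$, (12) is therefore tight up to $O(1)$ for $q=\sum_j\lambda_jQ_j$. Moreover, $D(q\|P)\ge D(\lambda\|\pi)$, with equality for this $q$. Thus
$$
g(Ne,N\nu)=N\max_{\lambda:\,D(\lambda\|\pi)\le Ne}\ \sum_j\lambda_j\min\{r_j,\nu\delta_j\}+O(1).
$$

Finally, $|D(\lambda\|\pi)-N\sum_j\lambda_jc_j|\le\log(J+1)$. If $\lambda$ satisfies one of the constraints $D(\lambda\|\pi)\le Ne$ and $\sum_j\lambda_jc_j\le e$, then moving mass $O(1/N)$ to class $0$ makes it satisfy the other. If there is not enough mass to move, $\lambda$ is within $O(1/N)$ of both $\pi$ and the point mass on class $0$, which satisfy the respective constraints. The coefficients of the objective are at most $\max_j r_j$, so the two maxima differ by $O(1/N)$. ∎

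## References

[1] K. Marton, "Error exponent for source coding with a fidelity criterion," *IEEE Trans. Inf. Theory*, vol. 20, 1974.

[2] R. Ahlswede, "Extremal properties of rate-distortion functions," *IEEE Trans. Inf. Theory*, vol. 36, 1990.

[3] Y. Jitsumatsu, "Computing the optimal error exponential function for fixed-length lossy coding in discrete memoryless sources," arXiv:2304.11558, 2023. See also arXiv:2312.03784.

[4] J. Ye, S. Wu, L. Chen, W. Zhang, H. Wu, and H. Wu, "Efficient computation of Marton's error exponent via constraint decoupling," arXiv:2507.19816, 2025.

[5] R. E. Blahut, "Hypothesis testing and information theory," *IEEE Trans. Inf. Theory*, vol. 20, 1974.

[6] E. Arikan and N. Merhav, "Guessing subject to distortion," *IEEE Trans. Inf. Theory*, vol. 44, 1998.

[7] D. L. Neuhoff and R. K. Gilbert, "Causal source codes," *IEEE Trans. Inf. Theory*, vol. 28, 1982.

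[8] N. Merhav and I. Kontoyiannis, "Source coding exponents for zero-delay coding with finite memory," *IEEE Trans. Inf. Theory*, vol. 49, 2003.

[9] H. Asnani and T. Weissman, "On real time coding with limited lookahead," arXiv:1105.5755, 2011.

[10] Y. Kochman and G. W. Wornell, "Excess distortion in lossy compression: Beyond one-shot analysis," in *Proc. Allerton Conf.*, 2015.

[11] R. J. Aumann and S. Hart, "Bi-convexity and bi-martingales," *Israel J. Math.*, vol. 54, 1986.

[12] N. Ma and P. Ishwar, "The infinite-message limit of two-terminal interactive source coding," *IEEE Trans. Inf. Theory*, vol. 59, 2013.

[13] D. Blackwell, "An analog of the minimax theorem for vector payoffs," *Pacific J. Math.*, vol. 6, 1956.

[14] I. Csiszár and J. Körner, *Information Theory: Coding Theorems for Discrete Memoryless Systems*, 2nd ed. Cambridge Univ. Press, 2011.

[15] A. N. Harutyunyan and E. A. Haroutunian, "On properties of rate-reliability-distortion functions," *IEEE Trans. Inf. Theory*, vol. 50, 2004.

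[16] S. Arimoto, "Computation of random coding exponent functions," *IEEE Trans. Inf. Theory*, vol. 22, 1976.

[17] J. M. Ball, B. Kirchheim, and J. Kristensen, "Regularity of quasiconvex envelopes," *Calc. Var. Partial Differential Equations*, vol. 11, 2000.

[18] G. Christodoulou, E. Koutsoupias, and A. Kovács, "Mechanism design for fractional scheduling on unrelated machines," *ACM Trans. Algorithms*, vol. 6, 2010.

[19] Y. Zhou, D. Chakrabarty, and R. Lukose, "Budget constrained bidding in keyword auctions and online knapsack problems," in *Proc. WINE*, 2008.

[20] S. Conti, D. Faraco, and F. Maggi, "A new approach to counterexamples to $L^1$ estimates: Korn's inequality, geometric rigidity, and regularity for gradients of separately convex functions," *Arch. Ration. Mech. Anal.*, vol. 175, 2005.

[21] R. T. Rockafellar, *Convex Analysis*. Princeton Univ. Press, 1970.
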